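# Learning Weighted Representations at the Minimax Rate for Every Model Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor trained under one treatment policy and population is often used under another. Johansson, Kallus, Shalit and Sontag (2018) bounded its risk by a re-weighted empirical risk, a kernel distance in representation space, and a remainder of order $n^{-3/8}$. Their bound fixes the weights and the representation in advance, requires invertibility, and contains an unknown factor $B$. We prove a bound of the same form, evaluated on relabeled data, that holds simultaneously for all weights, hypotheses and representations, invertible or not. An observable factor replaces $B$. Given $n$ labeled and $m$ unlabeled samples, pseudo-dimension $d\ge B^2$, and unknown importance weights with second moment $\rho$, the remainder has order
$$\min\Big\{\sqrt{\rho d/n},\ (\rho B^2/n)^{1/4}\Big\}+\sqrt{d/m}.$$
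Minimizing the bound requires neither $B$ nor $\rho$, and is minimax optimal, up to absolute constants, among methods that return a member of the class. For unrestricted predictors we determine the rate up to a factor $\log^{1/4}(4d/B^2)$ when $m\ge n$. In large samples it is $(B^2d)^{1/4}\sqrt{\rho/n}$, so capacity enters through its fourth root.

## 1 Introduction

Hospital records describe the patients who were admitted and the treatments their doctors chose. A decision maker usually needs predictions for other patients or other treatments. Johansson et al. (2018) call the joint law of contexts and treatments a *design*. They handle a change of design by learning three objects together: a representation, a hypothesis on top of it, and sample weights that balance the two designs in that representation.

Their Theorem 1, which motivates this method, leaves four questions open.

1. It is proved for a fixed representation and fixed weights, although both are learned. Can it be made uniform?
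2. Its imbalance term is multiplied by a factor that depends on the unknown outcome function. Can this factor be set without target labels?
3. It excludes non-invertible representations, a limitation that its authors point out. Can this be removed?
4. With exact importance weights, its labeled-sample remainder has worst-case order $\sqrt\rho\,(d\log n/n)^{3/8}$. What is the correct dependence on sample size, overlap and capacity?

**Main contributions.** We answer all four questions for bounded outcomes. Theorem 1 is a generalization bound that is uniform in the three learned objects, has an observable imbalance factor, and does not use invertibility. Theorem 2 bounds the excess risk of its minimizer, with no logarithmic factor in $n$, $m$ or $d$ and no model for the density ratio. Theorem 3 shows that leaving the hypothesis class reduces the cost of capacity from $d^{1/2}$ to essentially $d^{1/4}$. Theorem 4 gives the corresponding lower bounds.

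## 2 Prediction under design shift

Write $s=(x,t)$ for a context and a treatment. We observe $n$ i.i.d. labeled points $(s_i,y_i)$ from a source design $P=p_\mu$. Independently, we observe $m$ i.i.d. unlabeled points $s'_j$ from a target design $Q=p_\pi$. We call the $s_i$ and $s'_j$ the *design points*, and write $Q\phi$ for the mean of $\phi$ under $Q$.

**Assumption 1 (Stationary outcomes).** $Y\in[0,1]$, and its law given $s$ is the same under both designs.

Under consistency and ignorability, this is the conditional law of the potential outcome $Y(t)$. Put $\eta(s)=\mathbb E[Y\mid s]$, $\ell_f=(f-\eta)^2$ and $\sigma_\pi^2=\mathbb E_Q(Y-\eta)^2$. The target risk under squared loss is $R_\pi(f)=Q\ell_f+\sigma_\pi^2$.

Let $\mathcal F$ be a family of pairs $(h,\Phi)$, each giving a predictor $f(s)=h(\Phi(x),t)\in[0,1]$. These predictors have pseudo-dimension at most $d\ge1$, and $\eta$ need not be one of them. Let $\mathcal H$ be a reproducing kernel Hilbert space (RKHS) on pairs $(\Phi(x),t)$, with kernel $k\le1$. Writing $\Phi(s)=(\Phi(x),t)$, define
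$$\|\phi\|_\Phi=\inf\{\|g\|_{\mathcal H}:\ \phi=g\circ\Phi\}.$$

**Assumption 2 (Loss in the RKHS).** For some $B\ge1$, every $f=(h,\Phi)\in\mathcal F$ has $\|\ell_f\|_\Phi\le B$.

**Assumption 3 (Weak overlap).** The ratio $w^*=dQ/dP$ exists and $P(w^*)^2\le\rho$.

Assumption 2 is the loss condition in Theorem 1 of Johansson et al. (2018), imposed across the class, as it must be when that theorem is applied to a learned hypothesis. Assumption 3 is the overlap condition of their Theorem 2. We place no invertibility or smoothness condition on $\Phi$.

Throughout, $c$, $C$ and $C_0$ denote positive absolute constants, $\delta\in(0,1)$, and
$$L=\log(13/\delta),\qquad \bar d=\max\{d,B^2\},\qquad \kappa=\rho/n+1/m.$$

### 2.1 Re-weighting and imbalance

For $w\in\mathbb R_+^n$, let
$$\hat P^w\phi=\frac1n\sum_iw_i\phi(s_i,y_i),\qquad \hat Q\phi=\frac1m\sum_j\phi(s'_j),\qquad V(w)=\frac{\|w\|_2}{n}.$$
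We drop the superscript for unit weights. The re-weighted empirical risk is $\hat R^w(f)=\hat P^w(f-y)^2$. A function class $\mathcal A$ defines the integral probability metric
$$\mathrm{IPM}_{\mathcal A}(w)=\sup_{\phi\in\mathcal A}|\hat Q\phi-\hat P^w\phi|.$$
For $\mathcal A=\{\phi:\|\phi\|_\Phi\le1\}$ we write $\mathrm{IPM}_\Phi(w)$. This is the empirical maximum mean discrepancy in representation space.

### 2.2 Conditional treatment effects

For binary treatments, let $Q$ keep the source law of $X$ and assign $T$ by a fair coin. Then
$$P(w^*)^2=\mathbb E\,\frac1{4p_\mu(1\mid X)\,p_\mu(0\mid X)}.$$
Any predictor $g$ gives the effect estimate $\hat\tau(x)=g(x,1)-g(x,0)$. Since $(a-b)^2\le2a^2+2b^2$, its mean squared error is at most $4(R_\pi(g)-\sigma_\pi^2)$. Our upper bounds therefore apply to conditional average treatment effects, by the reduction used in Johansson et al. (2018).

## 3 Related work

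The closest work is Johansson et al. (2018), which adds weights to the bound of Shalit et al. (2017). Johansson et al. (2022) develop that theory for bounded outcomes and invertible representations. The exponent $3/8$ comes from Cortes et al. (2010). For a *fixed* weight function, Cortes et al. (2019a) improve it to $1/2$ up to logarithms.

Johansson et al. (2019) and Clivio et al. (2024) quantify the information lost by non-invertible representations. Jiao et al. (2026) give rates for a learned representation followed by learned weights. They use separate folds and a bounded, Hölder-smooth density ratio, and their exponents depend on the latent dimension. Liu et al. (2026) treat unbounded ratios by estimating them. Our assumptions place no regularity on the ratio, and we never estimate it.

Balancing weights (Gretton et al., 2009; Kallus, 2020) estimate a single target mean at rate $n^{-1/2}$ when the regression function lies in a known RKHS (Yu and Szepesvári, 2012). Ma et al. (2023), Wang (2023) and Weill and Wang (2026) give optimal prediction rates in well-specified kernel models, the last two by pseudo-labeling. In our problem the class may be misspecified and each hypothesis brings its own kernel. The family of these kernels has no complexity bound, so their discrepancies need not concentrate uniformly.

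We borrow several ideas:

- Balancing a class built from candidate labeling functions follows discrepancy minimization (Mansour et al., 2009; Cortes et al., 2019b).
- Comparing optimized weights with the true ratio is the argument behind Theorem 2 of Johansson et al. (2018). We truncate the ratio as in Ionides (2008).
- Hu and Peale (2023) show, without shift, that the interaction of a label class and a benchmark class can be much simpler than either class. Lemma 4 is a bound of this kind.
- Lemma 2 is the optimality condition for log-optimal portfolios and D-optimal designs (Kiefer and Wolfowitz, 1960; Bell and Cover, 1980).
- We adapt to $B$ by the method of Lepski (1990).
- Theorem 3 uses rules that are minimax given the design points, as in Armstrong and Kolesár (2021), and the leave-one-out argument of Haussler et al. (1994).

## 4 Generalization with learned weights

We first treat weights that do not depend on the labels, and then remove this restriction. All proofs are in the Appendix.

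**Weights chosen without labels.** Passing from $Q$ to $\hat Q$ before invoking the kernel removes both invertibility and the exponent $3/8$. This step needs only standard tools.

**Lemma 1.** *Under Assumption 1, let $w$ be any function of the design points. With probability at least $1-\delta$, every $f=(h,\Phi)\in\mathcal F$ with $\|\ell_f\|_\Phi<\infty$ satisfies*
$$R_\pi(f)\le\hat R^w(f)+\|\ell_f\|_\Phi\,\mathrm{IPM}_\Phi(w)+C\sqrt{d+L}\,\big(V(w)+m^{-1/2}\big)+\sigma_\pi^2 .$$

No such inequality holds for all $w$. Let $P=Q$, let the labels be Bernoulli$(3/4)$ independently of $s$, and let $\mathcal H$ contain the constants. The weights $w_i=4(1-y_i)$ have mean one and are independent of the design points. Hence $V(w)\le4/\sqrt n$ and $\mathrm{IPM}_\Phi(w)=O_p(n^{-1/2}+m^{-1/2})$. Yet $f=0$ has $\hat R^w(f)=0$, while $R_\pi(f)=3/4$ and $\sigma_\pi^2=3/16$. To obtain uniformity in $w$, we replace the labels.

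**Relabeling.** Fix $f_0=(h_0,\Phi_0)\in\mathcal F$ and put $u_f=f-f_0$. For $b\ge1$, define
$$\mathcal M_b=\{\theta:\ 0\le\theta\le1,\ \|(f-\theta)^2\|_\Phi\le b\text{ for all }f=(h,\Phi)\in\mathcal F\},$$
$$\mathcal D_b=\{\theta-\theta':\theta,\theta'\in\mathcal M_b\}\cup\{1\}.$$
Assumption 2 says that $\eta\in\mathcal M_B$. An *envelope* is a function
$$U=\Big(\sum_j\nu_j(f_j-f_j')^2\Big)^{1/2},$$
where $f_j,f'_j\in\mathcal F$ and $\nu$ is a finite probability vector. It measures how much the hypotheses disagree at each point.

For each $b\in\{1,2,4,\dots\}$, put $\Lambda=b^2+L$. Let $f$ range over $\mathcal F$ and $\Delta$ over $\mathcal D_b$, and consider the objectives
$$\mathcal L_1(w)=\mathrm{IPM}_{\{u_f\Delta\}}(w)+2C_0\sqrt{d+\Lambda}\,V(w),$$
$$\mathcal L_2(w,U,\alpha)=\sup_f\hat Q\min\Big\{1,\frac{\alpha|u_f|}{U+\alpha^2}\Big\}+\alpha+\frac{\mathrm{IPM}_{\{U\Delta^2\}}(w)+2C_0\sqrt\Lambda\,V(w)}{\alpha}.$$
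Let $w^{(1)}$ minimize the first. Let $(w^{(2)},U,\alpha)$ minimize the second over weights, envelopes and $\alpha\in(0,1]$. Neither problem involves labels. Let $\mathcal C_b$ be the set of $\theta\in\mathcal M_b$ that pass the two residual tests
$$\begin{aligned}\sup_f\big|\hat P^{w^{(1)}}[u_f(y-\theta)]\big|&\le C_0\sqrt{d+\Lambda}\,V(w^{(1)}),\\ \sup_\Delta\big|\hat P^{w^{(2)}}[U\Delta(y-\theta)]\big|&\le C_0\sqrt\Lambda\,V(w^{(2)}).\end{aligned}\tag{1}$$
Take the smallest $\hat b$ in the grid for which $\bigcap_{b\ge\hat b}\mathcal C_b$ is nonempty, and let $\hat\eta$ be any element of this intersection. If there is no such $\hat b$, set $\hat\eta=f_0$.

Finally, let $w^{(0)}$ minimize $\mathcal L_0(w)=\mathrm{IPM}_{\Phi_0}(w)+\sqrt L\,V(w)$. Define the relabeled risk and the observable factor by
$$\tilde R^w(f)=\hat P^w(f-\hat\eta)^2+\big[\hat R^{w^{(0)}}(f_0)-\hat Q(f_0-\hat\eta)^2\big],\qquad \hat B_f=\|(f-\hat\eta)^2\|_\Phi .$$
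The bracket depends on neither $f$ nor $w$. Nothing in this construction uses $B$ or $\rho$.

**Theorem 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-\delta$. There is a number $v\le\sigma_\pi^2$ such that, for all $f=(h,\Phi)\in\mathcal F$ and all $w\in\mathbb R^n_+$, we have $\hat B_f\le2B$ and*
$$\big|R_\pi(f)-\tilde R^w(f)-v\big|\le\hat B_f\,\mathrm{IPM}_\Phi(w)+\hat\varepsilon_B.\tag{2}$$
*The remainder $\hat\varepsilon_B$, given in (7), is computable from $B$ and the design points. If Assumption 3 also holds and*
$$\varepsilon:=\min\Big\{\sqrt{\frac{\rho\bar d}{n}},\ \Big(\frac{\rho B^2}{n}\Big)^{1/4}\Big\}+\sqrt{\frac{\bar d}{m}}\ \le1,\tag{3}$$
*then the event can be chosen so that also $\hat\varepsilon_B\le C\sqrt L\,\varepsilon$.*

In particular,
$$R_\pi(f)\le\tilde R^w(f)+\hat B_f\,\mathrm{IPM}_\Phi(w)+\hat\varepsilon_B+\sigma_\pi^2.$$
This has the form of the earlier theorem, but $h$, $\Phi$ and $w$ may depend arbitrarily on the data. There is no variance term for $w$, because the cost of label noise was paid once, in constructing $\hat\eta$. The offset $v$ cancels when two hypotheses are compared.

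## 5 Learning at the minimax rate

We minimize the upper bound jointly, with no balance or variance parameter to tune:
$$(\hat f,\hat w)\in\operatorname*{arg\,min}_{f\in\mathcal F,\ w\ge0}\ \tilde R^w(f)+\hat B_f\,\mathrm{IPM}_\Phi(w).$$

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$,*
$$R_\pi(\hat f)\le\inf_{f\in\mathcal F}R_\pi(f)+C\sqrt L\,\varepsilon.$$

For a fixed class this is $O_p(n^{-1/2}+m^{-1/2})$, compared with $O_p(n^{-3/8}+m^{-1/2})$ in Johansson et al. (2018).

**Leaving the class.** Where hypotheses disagree strongly, Assumption 2 makes $\eta$ itself estimable. Where they nearly agree, choosing among them is cheap. Treating these two regions separately improves the rate.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $m\ge n$. Let $D=\bar d\log(4\bar d/B^2)$. There is a randomized predictor $\hat g$, constructed using $B$ and $\rho$ but not the designs, such that*
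$$\mathbb E R_\pi(\hat g)\le\inf_{f\in\mathcal F}R_\pi(f)+C\min\Big\{(B^2D)^{1/4}\sqrt{\frac\rho n},\ \Big(\frac{\rho B^2}n\Big)^{1/3}\Big\}.$$

For treatment effects, $m\ge n$ can always be arranged. Reserve half of the contexts and assign them treatments by a fair coin.

**Optimality.** Call a problem *admissible* if it satisfies Assumptions 1–3.

**Theorem 4.** *Let $n,m,d$ be positive integers, $1\le B^2\le d$ and $\rho\ge2$. For each statement below, there are a kernel and a class $\mathcal F$ of pseudo-dimension at most $d$, with bijective representations, for which it holds.*

*(a) Every estimator with values in $\mathcal F$ has, on some admissible problem, excess risk at least $c\min\{1,\varepsilon\}$ with probability at least $1/20$.*

*(b) Every estimator has, on some admissible problem with $\eta\in\mathcal F$, expected excess risk at least*
$$c\min\big\{1,\ (B^2d)^{1/4}\sqrt{\rho/n},\ (\rho B^2/n)^{1/3}\big\}.$$

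At a fixed confidence level, Theorem 2 is therefore optimal jointly in $n,m,d,B$ and $\rho$ throughout this range. Theorem 3 is optimal up to $\log^{1/4}(4d/B^2)$. The labeled-sample lower bounds hold even when both designs are known.

The proof of Theorem 2 turns any bound of the form (2), with remainder $r$ and factor at most $2B$, into a learner with excess risk $O(r+B\sqrt\kappa)$. Hence the order of the remainder in Theorem 1 cannot be improved once $d/B^2$ and $n/(\rho B^2)$ exceed an absolute constant.

## 6 Discussion

When $d\ge B^2$, selecting a hypothesis with small excess risk $r$ takes on the order of $\rho\min\{d/r^2,B^2/r^4\}$ labeled samples and $d/r^2$ unlabeled samples. In the worst case, not knowing the importance weights or $B$ changes the number of labels by only a constant factor.

These results are statistical, and we do not claim that the procedures are computationally efficient. Theorems 1–3 need Assumption 2 for the whole class, so a representation may discard only information that is irrelevant to its own loss. We have not determined the sharp dependence on $B$ when $B^2\gg d$, whether the logarithm in Theorem 3 is necessary, or the unrestricted rate when $m\ll n$.

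# Appendix

## A Proofs

### A.1 Definitions and standard tools

We assume the usual measurability of suprema and selections. A minimum that is not attained is replaced by an approximate minimum, with tolerance small enough to be absorbed in the constants.

Write $\xi_i=y_i-\eta(s_i)$. Given the design points, these variables are independent, centered and bounded by $1$. Let $\mathrm{clip}_M$ be the projection onto $[-M,M]$. We repeatedly use the identity
$$\big[(f-\theta)^2-(f'-\theta)^2\big]-\big[(f-\theta')^2-(f'-\theta')^2\big]=-2(f-f')(\theta-\theta').\tag{4}$$

In (T1) and (T3), the $\zeta_i$ are independent and centered, with $|\zeta_i|\le1$.

**(T1) Covering.** Under every probability measure, a $[-1,1]$-valued class of pseudo-dimension at most $d$ contains an $L_2$ $\gamma$-net of size at most $(2/\gamma)^{Cd}$, for $0<\gamma\le1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7). For fixed points and $q\in\mathbb R^n$, Dudley's inequality then gives
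$$\mathbb E\sup_\phi\Big|\sum_i\zeta_iq_i\phi(s_i)\Big|\le C\sqrt d\,\|q\|_2.$$
Replacing each $\phi(s)$ by $\psi(s,\phi(s))$, for a fixed $\psi$ nondecreasing in its second argument, does not increase the pseudo-dimension.

**(T2) Symmetrization and contraction.** The expected supremum of the absolute value of a centered sum of independent terms is at most twice its Rademacher version. Applying $K$-Lipschitz maps that vanish at zero to the coordinates multiplies the latter by at most $2K$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12).

**(T3) Convex concentration.** Suppose all $z\in A\subset\mathbb R^n$ have $\|z\|_2\le a$. Then $Z=\sup_{z\in A}|\langle z,\zeta\rangle|$ exceeds $\mathbb EZ+a\sqrt{8r}$ with probability at most $e^{-r}$ (Boucheron et al., 2013, Theorem 6.10). Consequently, $K$ such variables satisfy
$$\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+Ca\sqrt{\log 2K}.$$

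**(T4) Empirical processes.** For $n$ i.i.d. points, let $Z=\sup_\phi|(\hat P-P)\phi|$, where $|\phi|\le M$ and $P\phi^2\le\sigma^2$. Each of the bounds
$$Z\le\mathbb EZ+M\sqrt{2r/n},\qquad Z\le C\big(\mathbb EZ+\sigma\sqrt{r/n}+Mr/n\big)$$
holds with probability at least $1-e^{-r}$ (Boucheron et al., 2013, Theorems 6.2 and 12.5).

### A.2 Envelopes

The first two lemmas give an envelope that dominates every $u_f$ on average, while $U\mathcal D_b$ is no more complex than a single kernel ball.

**Lemma 2.** *For every probability measure $\lambda$ and every $\tau\in(0,1]$, some envelope $U$ satisfies $\lambda[u_f^2/(U+\tau)^2]\le2$ for all $f\in\mathcal F$.*

*Proof.* The functional $J(\phi)=\lambda\log(\phi+\tau^2)$ is bounded on the convex hull of $\{u_f^2\}$. Choose $U^2$ in this hull with $J(U^2)$ within $\tau^4/2$ of the supremum. Along the segment from $U^2$ to $u_f^2$, the second derivative of $J$ is at least $-\tau^{-4}$. Moving a fraction $\tau^4$ along it gives
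$$\frac{\tau^4}2\ge\tau^4\,\lambda\Big[\frac{u_f^2-U^2}{U^2+\tau^2}\Big]-\frac{\tau^4}2.$$
Thus $\lambda[u_f^2/(U^2+\tau^2)]\le2$, which implies the claim. ∎

**Lemma 3.** *Fix points $s_i$, an envelope $U$ and $b\ge1$. Let the $\zeta_i$ be independent and centered, with $\sigma^2=\sum_i\mathbb E\zeta_i^2<\infty$. Then*
$$\mathbb E\sup_{\Delta\in\mathcal D_b}\Big|\sum_i\zeta_i(U\Delta)(s_i)\Big|\le3b\sigma,\qquad\mathbb E\sup_{\Delta\in\mathcal D_b}\Big|\sum_i\zeta_i(U\Delta^2)(s_i)\Big|\le24b\sigma.$$

*Proof.* The function $\Delta=1$ contributes at most $\sigma$ to the first expectation. For $\Delta=\theta-\theta'$, identity (4) gives
$$(f_j-f_j')\Delta=g\circ\Phi_j+g'\circ\Phi_j',\qquad\|g\|_{\mathcal H},\|g'\|_{\mathcal H}\le b.$$
Put $r_j=(f_j-f'_j)/U$, with $0/0=0$. Then $U\Delta=\sum_j\nu_jr_j(f_j-f_j')\Delta$ and $\sum_j\nu_jr_j^2\le1$. Independence and $k\le1$ give
$$\mathbb E\Big\|\sum_i\zeta_ir_j(s_i)k(\Phi_j(s_i),\cdot)\Big\|_{\mathcal H}\le\Big(\sum_ir_j(s_i)^2\,\mathbb E\zeta_i^2\Big)^{1/2},$$
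and likewise for $\Phi_j'$. By the reproducing property and Jensen's inequality over $j$, these $\Delta$ contribute at most $2b\sigma$. This proves the first bound.

For the second, symmetrize and condition on $\zeta$. The map $z\mapsto z^2/(\zeta_iU(s_i))$ is $2$-Lipschitz on $|z|\le|\zeta_i|U(s_i)$; coordinates with zero denominator contribute nothing. By (T2), the expectation is at most $8$ times the first expectation, with the $\zeta_i$ multiplied by independent signs. ∎

Ordinary chaining over $\mathcal F$ would pay the kernel complexity $b$ at every scale. Measuring distances relative to an envelope makes these payments summable.

**Lemma 4.** *Fix points $s_1,\dots,s_n$, $q\in\mathbb R^n$, $b\ge1$, $M\in(0,\infty]$ and $\beta\in(0,1]$. Let $z_{f,i}=\mathrm{clip}_M(q_iu_f(s_i))$. For independent centered $\zeta_i$ with $|\zeta_i|\le1$,*
$$\mathbb E\sup_{f\in\mathcal F,\,\Delta\in\mathcal D_b}\Big|\sum_i\zeta_iz_{f,i}\Delta(s_i)\Big|\le Cb\|q\|_2+C\sqrt{d\log(2/\beta)}\,\Big(\beta\|q\|_2+\sup_f\|z_f\|_2\Big).$$
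*For $M=\infty$ and $\beta=1$, the right side is at most $C(b+\sqrt d)\|q\|_2$.*

*Proof.* Rescale so that $\|q\|_2=1$. Apply Lemma 2 with $\lambda=\sum_iq_i^2\delta_{s_i}$ and $\tau=n^{-1/2}$, and put $a=U+\tau\le2$. The random seminorm $Z(z)=\sup_\Delta|\sum_i\zeta_iz_i\Delta(s_i)|$ is at most $\|z\|_1$. Lemma 3, with rescaled multipliers, shows that for any envelope $U'$ and any vector $q'$,
$$|z_i|\le|q_i'|U'(s_i)\text{ for all }i\quad\Longrightarrow\quad\mathbb EZ(z)\le3b\|q'\|_2.\tag{5}$$

*Close pairs.* Call $f,f'$ $\gamma$-close if the set $A=\{|f-f'|>\gamma a\}$ has $\lambda(A)\le\gamma^2$. For such a pair, $z=z_f-z_{f'}$ satisfies $|z_i|\le|q_i|\,|f-f'|(s_i)$. Hence $\|z\|_2\le\sqrt5\,\gamma$.

The part of $z$ on $A$ contributes at most $3b\gamma$ to $\mathbb EZ(z)$, by (5) with $U'=|f-f'|$ and $q'=q1_A$. The remaining part splits into two vectors, bounded coordinatewise by $\gamma|q_i|U(s_i)$ and by $\gamma|q_i|\tau$. They contribute at most $3b\gamma$ and $\gamma\tau\|q\|_1\le\gamma$, respectively. Thus $\mathbb EZ(z)\le7b\gamma$.

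*Nets.* For $\gamma\le1$, let $\psi_f=\mathrm{clip}_{3/\gamma}(u_f/a)$. By Markov's inequality, clipping occurs on a set of $\lambda$-measure at most $2\gamma^2/9$. By (T1), the class $\{\psi_f\}$ contains an $L_2(\lambda)$ net of radius $\gamma^2/2$ and log-size at most $Cd\log(2/\gamma)$. If $\psi_f$ and $\psi_{f'}$ are within this radius, then
$$\lambda\{|f-f'|>\gamma a\}\le4\gamma^2/9+\gamma^2/4\le\gamma^2.$$
So every $f$ is $\gamma$-close to a member of the net.

*Chaining.* Let $\gamma_l=\beta2^{-l}$ for $l\ge0$, and let $f^{(l)}$ be a net member that is $\gamma_l$-close to $f$. By (5) and (T3),
$$\mathbb E\max_fZ(z_{f^{(0)}})\le3b+C\sqrt{d\log(2/\beta)}\,\sup_f\|z_f\|_2.$$
The pair $f^{(l)},f^{(l-1)}$ is $3\gamma_l$-close, so (T3) also gives
$$\mathbb E\max_fZ(z_{f^{(l)}}-z_{f^{(l-1)}})\le C\gamma_l\Big(b+\sqrt{d\,(l+\log(2/\beta))}\Big).$$
Sum over $l\ge1$. The leftover term satisfies $Z(z_f-z_{f^{(l)}})\le\sqrt{5n}\,\gamma_l\to0$. ∎

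### A.3 Learning bounds

**Proof of Lemma 1.** By (T1), (T2) and (T4), with probability at least $1-e^{-L}$,
$$\sup_f|(Q-\hat Q)\ell_f|\le C\sqrt{(d+L)/m}.\tag{6}$$
For every $w$ we have $|\hat Q\ell_f-\hat P^w\ell_f|\le\|\ell_f\|_\Phi\mathrm{IPM}_\Phi(w)$ and
$$\hat P^w\ell_f=\hat R^w(f)-\hat P^w\xi^2+2\hat P^w[\xi(f-\eta)].$$
Condition on the design points. By (T1) and (T3), with probability at least $1-e^{-L}$, the last term is at most $C\sqrt{d+L}\,V(w)$ for all $f$. Dropping $-\hat P^w\xi^2$ finishes the proof. ∎

The next lemma supplies weights against which to compare the optimized ones.

**Lemma 5.** *Under Assumption 3, put $\bar w=\min\{w^*,\sqrt{\rho n/L}\}$, evaluated at the source points. Then $V(\bar w)\le C\sqrt{\rho/n}$ with probability at least $1-e^{-L}$.*

*Further, let $\mathcal A$ be a deterministic class of $[-1,1]$-valued functions. Suppose that $\mathbb E\sup_{\phi\in\mathcal A}|\sum_i\zeta_iq_i\phi(s_i)|\le K\|q\|_2$ for all finite lists of points, all $q$, and independent random signs $\zeta_i$. Then, with probability at least $1-2e^{-L}$,*
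$$\mathrm{IPM}_{\mathcal A}(\bar w)\le C(K+\sqrt L)\sqrt\kappa.$$

*Proof.* Let $M=\sqrt{\rho n/L}$. Since $\bar w^2\le M^2$ and $P\bar w^4\le M^2\rho$, (T4) gives $\hat P\bar w^2\le C\rho$. This is the first claim.

Truncation changes the mean of any $\phi\in\mathcal A$ by at most $P(w^*-M)_+\le\rho/M=\sqrt{\rho L/n}$. By (T2) and (T4), each of the bounds
$$\sup_\phi|(\hat P-P)(\bar w\phi)|\le C(K+\sqrt L)\sqrt{\rho/n},\qquad\sup_\phi|(\hat Q-Q)\phi|\le C(K+\sqrt L)/\sqrt m$$
fails with probability at most $e^{-L}$. Add the three terms. ∎

**Proof of Theorem 1.** Let $b^*$ be the power of two in $[B,2B)$. Let $\mathcal L_1^*$ and $\mathcal L_2^*$ be the optimized objectives at $b^*$, and define
$$\hat\varepsilon_B=2\min\{\mathcal L_1^*,\mathcal L_2^*\}+C_0B\,\mathcal L_0(w^{(0)})+C_0\sqrt{(d+L)/m}.\tag{7}$$

*Step 1: the true function passes the tests.* For $b\ge b^*$ we have $\eta\in\mathcal M_b$. Condition on the design points, which fixes the weights and the envelope in (1). By (T1), Lemma 3 and (T3), for $C_0$ large enough, $\eta$ fails each test with probability at most $e^{-b^2-L}$. These probabilities sum to less than $e^{-L}$ over both tests and all $b$.

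Outside this event, $\hat b\le b^*$ and both $\eta$ and $\hat\eta$ lie in $\mathcal C_{b^*}$. In particular, $\hat B_f\le2B$ and $\Delta:=\hat\eta-\eta\in\mathcal D_{b^*}$.

*Step 2: the error of relabeling.* Subtract the first test for $\hat\eta$ from that for $\eta$. This gives $|\hat P^{w^{(1)}}[u_f\Delta]|\le2C_0\sqrt{d+\Lambda}\,V(w^{(1)})$, so $|\hat Q[u_f\Delta]|\le\mathcal L_1^*$. In the same way, the second test, evaluated at this $\Delta$, gives
$$\hat Q[U\Delta^2]\le\mathrm{IPM}_{\{U\Delta^2\}}(w^{(2)})+2C_0\sqrt\Lambda\,V(w^{(2)}).$$
With $a=U+\alpha^2$ we have $|u_f\Delta|\le\alpha u_f^2/(4a)+a\Delta^2/\alpha$. Since $|u_f|\le1$ and $|\Delta|\le1$, it follows that
$$|u_f\Delta|\le\min\{1,\alpha|u_f|/a\}+\alpha+U\Delta^2/\alpha.$$
Therefore $\sup_f|\hat Q[u_f\Delta]|\le\min\{\mathcal L_1^*,\mathcal L_2^*\}$.

*Step 3: the bound.* Identity (4) gives
$$\hat Q\ell_f=\hat Q(f-\hat\eta)^2-\hat Q(f_0-\hat\eta)^2+\hat Q\ell_{f_0}+2\hat Q[u_f\Delta].$$
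For every $w$, the first term on the right differs from $\hat P^w(f-\hat\eta)^2$ by at most $\hat B_f\mathrm{IPM}_\Phi(w)$. For the third term, apply the decomposition in the proof of Lemma 1 to the single hypothesis $f_0$. With probability at least $1-e^{-L}$,
$$\big|\hat Q\ell_{f_0}-\hat R^{w^{(0)}}(f_0)+\hat P^{w^{(0)}}\xi^2\big|\le C_0B\,\mathcal L_0(w^{(0)}).$$
Together with (6), this proves (2) with $v=\sigma_\pi^2-\hat P^{w^{(0)}}\xi^2$.

*Step 4: the size of the remainder.* The condition $\varepsilon\le1$ implies $B^2\kappa\le2$ and $B\sqrt\kappa\le\varepsilon$. Put $\alpha=(B^2\kappa/2)^{1/4}$. Let $U$ be the envelope of Lemma 2 for $\lambda=Q$ and $\tau=\alpha^2$. This envelope is deterministic.

Apply Lemma 5 to three classes:

- the unit ball of $\|\cdot\|_{\Phi_0}$, with $K=1$;
- the class $\{u_f\Delta:f\in\mathcal F,\ \Delta\in\mathcal D_{b^*}\}$, with $K=C(B+\sqrt d)$ by Lemma 4;
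- the class $\{U\Delta^2:\Delta\in\mathcal D_{b^*}\}$, with $K=CB$ by Lemma 3.

The function $\min\{1,\alpha|u_f|/(U+\alpha^2)\}$ has $Q$-mean at most $\sqrt2\,\alpha$. It is the absolute value of $\mathrm{clip}_1(\alpha u_f/(U+\alpha^2))$, and these clipped functions have pseudo-dimension at most $d$. By (T1), (T2) and (T4), with probability at least $1-e^{-L}$, its $\hat Q$-mean is at most $\sqrt2\,\alpha+C\sqrt{(d+L)/m}$ for all $f$.

Evaluating the objectives at $\bar w$, $U$ and $\alpha$ now gives
$$\mathcal L_0(w^{(0)})\le C\sqrt{L\kappa},\qquad\mathcal L_1^*\le C\sqrt{L\bar d\kappa},\qquad\mathcal L_2^*\le C\sqrt L\,\big((B^2\kappa)^{1/4}+\sqrt{d/m}\big).$$
If $1/m\ge\rho/n$, use the bound on $\mathcal L_1^*$. Otherwise $\kappa\le2\rho/n$, and we use the smaller of the last two bounds. In both cases $\hat\varepsilon_B\le C\sqrt L\,\varepsilon$. The total failure probability is at most $11e^{-L}$. ∎

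**Proof of Theorem 2.** Excess risk is at most $1$, so assume $\varepsilon\le1$. Fix a deterministic $f^*=(h^*,\Phi^*)$ with risk within $\varepsilon$ of the infimum. By Lemma 5, $\mathrm{IPM}_{\Phi^*}(\bar w)\le C\sqrt{L\kappa}$ outside a further event of probability $2e^{-L}$.

Apply (2) at $(\hat f,\hat w)$, compare the objective with its value at $(f^*,\bar w)$, and apply the other side of (2). This gives
$$R_\pi(\hat f)\le R_\pi(f^*)+4B\,\mathrm{IPM}_{\Phi^*}(\bar w)+2\hat\varepsilon_B\le R_\pi(f^*)+C\sqrt L\,\varepsilon.$$
The total failure probability is at most $13e^{-L}=\delta$. ∎

### A.4 Predictors outside the class

**Proof of Theorem 3.** Fix lists of source and target points. A *rule* maps the source labels to predictions $g$ in $[0,1]$ at the target points. Its regret is
$$\sum_{\rm tgt}(g-\eta)^2-\inf_{f\in\mathcal F}\sum_{\rm tgt}(f-\eta)^2 .$$
Let $\mathcal V$ be the minimax expected regret, where the worst case is over all independent $[0,1]$-valued labels with means given by some $\eta\in\mathcal M_B$. We use a minimax rule, which depends only on the points, $\mathcal F$, $k$ and $B$. To predict at a new point, insert it at a uniformly random position in the target list and apply the rule.

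To bound $\mathcal V$ we may exhibit any rule, including one built from $P$ and $Q$. We use rules of the following form. Given an envelope $U$, a level $\beta$ and an estimate $\hat\theta\in\mathcal M_B$, let $G=\{U\le\beta\}$. Outside $G$, predict $\hat\theta$. On $G$, predict with the $f\in\mathcal F$ that minimizes $\sum_{\rm tgt}1_G(f-\hat\theta)^2$. With $\hat\Delta=\hat\theta-\eta$, identity (4) bounds the regret by
$$\frac1\beta\sum_{\rm tgt}U\hat\Delta^2+4\sup_f\Big|\sum_{\rm tgt}1_Gu_f\hat\Delta\Big|.\tag{8}$$

*Case 1: $D^{3/2}\le Bn/\rho$.* Here the first term of the minimum is the smaller one. Let $\hat Q$ now be the empirical measure of the $m+1$ target points, including the new one. By exchangeability, the expected excess risk is at most $\mathbb E\mathcal V/(m+1)$. Put
$$\beta=(B^2/D)^{1/4},\qquad r=\beta\sqrt{\rho D/n}=\frac B\beta\sqrt{\rho/n}=(B^2D)^{1/4}\sqrt{\rho/n}.$$
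Then $\beta\le1$, $B\le\beta\sqrt D$ and $d\log(2/\beta)\le D$.

Apply Lemma 2 with $\tau=\beta$ to the equal mixture of $Q$ and the probability measure proportional to $(w^*)^2dP$. Since $U+\beta\le2\beta$ on $G$, every $f$ satisfies
$$Q[1_Gu_f^2]\le16\beta^2,\qquad P[(w^*)^21_Gu_f^2]\le16\rho\beta^2.$$
Set $M=\beta\sqrt{\rho n/D}$ and $z_f=\mathrm{clip}_M(w^*1_Gu_f)$. Clipping changes this function by at most $16\rho\beta^2/M=16r$ in $L_1(P)$.

Let $nH$ denote the right side of Lemma 4 at the source points, with $q_i=(w^*1_G)(s_i)$ and $b=B$. Let $S=\mathbb E\sup_f\hat Pz_f^2$, which is finite. Jensen's inequality gives
$$\mathbb EH\le C\sqrt{D/n}\,\big(\beta\sqrt\rho+\sqrt S\big).$$
Since $1\in\mathcal D_B$, Lemma 4 and (T2) give
$$S\le16\rho\beta^2+8M\,\mathbb EH\le C\rho\beta^2+C\beta\sqrt{\rho S}.$$
Hence $S\le C\rho\beta^2$ and $\mathbb EH\le Cr$. By symmetrization,
$$\mathbb E\sup_{f,\Delta}|(\hat P-P)(z_f\Delta)|\le Cr.$$

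The same argument applies to the target sample, with $(w^*,\rho,n)$ replaced by $(1,1,m+1)$. Its clipping level is at least $1$, because $\beta^2m/D=Bm/D^{3/2}\ge1$, so no clipping occurs there. Combining the two deviations with the clipping error, we find that
$$I_1:=\sup_{f,\Delta}\big|\hat Q[1_Gu_f\Delta]-\hat P[z_f\Delta]\big|\quad\text{satisfies}\quad\mathbb EI_1\le Cr.$$
By (T2) and Lemma 3, $I_2:=\mathrm{IPM}_{\{U\Delta^2\}}(w^*)$ satisfies $\mathbb EI_2\le CB\sqrt{\rho/n}=C\beta r$.

Let $\hat\theta$ minimize, over $\mathcal M_B$,
$$T(\theta)=\sup_f\big|\hat P[z_f(y-\theta)]\big|+\beta^{-1}\sup_\Delta\big|\hat P^{w^*}[U\Delta(y-\theta)]\big|.$$
The triangle inequality gives
$$\sup_f|\hat P[z_f\hat\Delta]|+\beta^{-1}\hat P^{w^*}[U\hat\Delta^2]\le2T(\eta).$$
By Lemmas 3 and 4, the conditional mean of $T(\eta)$ given the points is at most $H+3BV(w^*)/\beta$, for every allowed label law. Thus (8) yields
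$$\frac{\mathcal V}{m+1}\le4\Big(I_1+\frac{I_2}\beta+2H+\frac{6BV(w^*)}\beta\Big).$$
Since $\mathbb EV(w^*)\le\sqrt{\rho/n}$, the right side has mean at most $Cr$.

*Case 2: $D^{3/2}>Bn/\rho$.* Put $\beta=(\rho B^2/n)^{1/6}$. We may assume $\beta\le1$. Before inserting the new point, retain only $n'$ source and $m'$ target points, where $n'$ and $m'$ are independent Poisson$(n/2)$ variables. By Chebyshev's inequality, the probability that either exceeds $n$ is at most $4/n$. At this cost in risk, we may treat both supplies as unlimited.

Let $\mathcal V$ refer to the $n'+m'$ retained points. Exchangeability and the Poisson identity $\mathbb E[m'\varphi(m')]=(n/2)\mathbb E\varphi(m'+1)$ bound the expected excess risk by $2\mathbb E\mathcal V/n$.

Let $\Pi$ be the pooled multiset of retained points, with their origins forgotten. Choose $U$, as a function of $\Pi$, by applying Lemma 2 to the uniform measure on $\Pi$ with $\tau=\beta^3$. Given $\Pi$, the origins are independent, and $s$ is a target point with probability $w^*(s)/(1+w^*(s))$. Assign the multiplier $1$ to target points and $-w^*(s)$ to source points. These multipliers are conditionally centered, and their squares have expected sum at most $n(1+\rho)/2$. By Lemma 3,
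$$I:=\sup_\Delta\Big|\sum_{\rm tgt}U\Delta^2-\sum_{\rm src}w^*U\Delta^2\Big|\quad\text{satisfies}\quad\mathbb EI\le CB\sqrt{n\rho}=Cn\beta^3.$$

Let $\hat\theta$ minimize $\sup_\Delta|\sum_{\rm src}w^*U\Delta(y-\theta)|$ over $\mathcal M_B$. As in Case 1, for every allowed label law, the conditional mean of $\sum_{\rm tgt}U\hat\Delta^2$ is at most
$$I+6B\Big(\sum_{\rm src}(w^*)^2\Big)^{1/2}.$$
On $G$ we have $a:=U+\beta^3\le2\beta$, so
$$2|u_f\hat\Delta|\le\frac{\beta^2u_f^2}{a^2}+\frac{a^2\hat\Delta^2}{\beta^2}\le\frac{\beta^2u_f^2}{a^2}+\frac{2U\hat\Delta^2}\beta+2\beta^2.$$
Since $\sum_\Pi u_f^2/a^2\le2|\Pi|$, expression (8) is at most $C\beta^2|\Pi|+C\beta^{-1}\sum_{\rm tgt}U\hat\Delta^2$. Therefore $\mathbb E\mathcal V\le Cn\beta^2$, and the expected excess risk is at most $C(\rho B^2/n)^{1/3}$. ∎

### A.5 Lower bounds

**Proof of Theorem 4.** We use a single treatment, and index problems by $\omega\in\{\pm1\}^N$. Suppose the data laws for neighboring $\omega$ have Kullback–Leibler divergence at most $4/3$. Assouad's lemma and Pinsker's inequality (Tsybakov, 2009, Chapter 2) then show that, for some $\omega$, any estimator gets an expected fraction at least $(1-\sqrt{2/3})/2>0.09$ of the signs wrong. This fraction is therefore at least $0.04$ with probability at least $1/20$. We also use
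$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\gamma)\,\|\,\mathrm{Ber}(\tfrac12-\gamma)\big)\le\tfrac{64}3\gamma^2\qquad(|\gamma|\le1/4).$$

*(a) The labeled term.* Take the domain $\{0,1,\dots,N\}$, the identity representation, and the kernel $k(j,j')=(1+1\{j=j'\})/2$. A constant $a$ plus a vector $z$ has squared norm at most $2a^2+2\|z\|_2^2$.

Let $Q$ be uniform on $\{1,\dots,N\}$ and let $P=Q/\rho+(1-1/\rho)\delta_0$, so that $P(w^*)^2=\rho$. Let $\mathcal F$ consist of all binary functions that vanish at $0$. Labels are Bernoulli with $\eta(0)=1/2$ and $\eta(j)=1/2+\gamma\omega_j$, where
$$N=\min\big\{d,\lceil B\sqrt{n/\rho}\,\rceil\big\},\qquad\gamma=\tfrac14\min\big\{1,\ \sqrt{\rho N/n},\ B/\sqrt N\big\}.$$
Each $\ell_f$ equals $1/4$ at $0$ and is within $5\gamma/4$ of $1/4$ elsewhere. Its squared norm is thus at most $1/8+25N\gamma^2/8\le B^2$.

Neighboring laws have divergence at most $64n\gamma^2/(3\rho N)\le4/3$. The excess risk of $f\in\mathcal F$ is $2\gamma$ times its fraction of wrong signs. If $B\sqrt{n/\rho}<1$, then $N=1$ and $\gamma=1/4$. Otherwise $N\le2B\sqrt{n/\rho}$, and
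$$\gamma\ge c\min\big\{1,\ \sqrt{\rho d/n},\ (\rho B^2/n)^{1/4}\big\}.$$

*(a) The unlabeled term.* Take the domain $\{1,\dots,d\}\times\{\pm1\}$, with $P$ uniform and $Y=0$. Let $h(j,z)=(1+z)/2$ and $k=h\otimes h$. Let $\mathcal F$ consist of the pairs $(h,\Phi_{\omega'})$, where $\Phi_{\omega'}(j,z)=(j,\omega'_jz)$ and $\omega'\in\{\pm1\}^d$. Each loss equals $h\circ\Phi_{\omega'}$ and has norm at most $1$. Put
$$Q_\omega(j,z)=\frac{1/2-\gamma\omega_jz}{d},\qquad\gamma=\tfrac14\min\{1,\sqrt{d/m}\}.$$
Then $P(w^*)^2=1+4\gamma^2\le\rho$, and neighboring laws have divergence at most $64m\gamma^2/(3d)\le4/3$. The excess risk is again $2\gamma$ times the fraction of wrong signs. Choosing the harder of the two constructions proves (a).

*(b)* We may assume $n\ge\rho B^2$. Otherwise, give the estimator $\lceil\rho B^2\rceil$ samples, for which the claimed bound is still of constant order. Use the domain, kernel and Bernoulli label model of the first construction, now with
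$$N=\min\big\{d,\lceil(Bn/\rho)^{2/3}\rceil\big\},\qquad\gamma^2=\frac B{32\sqrt N},\qquad q=\min\Big\{1,\sqrt{\frac{\rho N^{3/2}}{Bn}}\Big\}.$$
Here $N\ge B^2$, so $\gamma\le1/4$. Let $\mathcal F$ be the set of all $2^N$ possible functions $\eta$. Each loss vanishes at $0$ and takes values in $\{0,4\gamma^2\}$. Its squared norm is at most $32N\gamma^4\le B^2$.

Let $Q$ and $P$ spread masses $q$ and $p=q^2/(\rho-1)$, respectively, uniformly over $\{1,\dots,N\}$, and place the rest at $0$. Since $p\le q$, we have $P(w^*)^2\le q^2/p+1=\rho$. Since $p\le2q^2/\rho$, neighboring laws have divergence at most $64np\gamma^2/(3N)\le4/3$.

For an arbitrary predictor $g$, the excess risk is $Q(g-\eta)^2$. This is at least $q\gamma^2$ times the fraction of coordinates at which the sign of $g(j)-1/2$ differs from $\omega_j$. Finally,
$$q\gamma^2=\frac1{32}\min\Big\{\frac B{\sqrt N},\ (B^2N)^{1/4}\sqrt{\frac\rho n}\Big\}\ge c\min\Big\{(B^2d)^{1/4}\sqrt{\frac\rho n},\ \Big(\frac{\rho B^2}n\Big)^{1/3}\Big\},$$
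which proves (b). ∎
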